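# Dilated LMIs with Memory Are Asymptotically Exact for State Feedback under Matrix-Valued Martingale Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hosoe and Hagiwara observed that a standard dilated linear matrix inequality (LMI) for polytopic systems guarantees second-moment stability whenever the parameter is a martingale. This paper proves a converse, for synthesis as well as analysis, when the LMI is given memory and the martingale may be matrix-valued. For a plant with $n$ states and $Z$ vertices, the LMI with memory $N$ yields linear time-invariant state feedback with any decay rate above its optimal value $\lambda_N$. We construct a martingale of matrix size $n(N+2)$ against which no controller achieves a rate below $c_N\lambda_N$. The controller may be nonlinear and may know the law and all past values of the parameter, but not its current value. The factor $c_N$ depends only on $N$ and $Z$ and tends to one. Thus, in the worst case over all matrix sizes, learning does not improve the optimal rate. Similar results hold for the $\ell_2$ gain, with positive definite weights and a disturbance in every state equation. For scalar martingales, the LMI rates are within a factor $6\sqrt Z$ of the optimum but are not exact in general.

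**Index Terms**—Stochastic dynamics, martingales, second-moment stability, robust control, converse theorems, LMIs.

## I. Introduction

An estimate that is revised as data arrive is a stochastic process. If it is a posterior mean, it is a martingale, whatever the prior and the observation model may be. Systems whose coefficients are martingales are therefore a natural model in control with sequential learning. Two basic questions are how well such systems can be controlled, and whether the controller must itself learn in order to do so.

Hosoe and Hagiwara [1] developed a Lyapunov theory for linear systems with general stochastic dynamics, with sequential learning as one motivation. For independent and Markov processes, their conditions are necessary and sufficient. For martingales in a polytope, they obtained a finite sufficient condition [1, Theorem 5]. This is the dilated, or $S$-variable, LMI originally devised for constant parameters [2]–[4]. Their observation identifies one reason why that LMI is conservative for constant parameters: it also covers martingales. It leaves open what exactly such LMIs characterize, and how far the resulting controllers are from the best possible ones.

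We answer these questions by giving the LMI a memory $N$ and letting the polytope weights be $m\times m$ positive semidefinite matrices. The latter describes $m$ coupled copies of the plant, and $m=1$ is the setting of [1]. Let $\lambda_N$ be the best rate certified by the LMI. Let $\rho_m$ be the worst-case optimal second-moment rate when the controller knows the state, the law of the martingale and its past values. The main result is

$$
\frac{2N+1}{2N+3}\Big(2(N+1)\sqrt Z\Big)^{-1/(N+1)}\lambda_N\;\le\;\rho_m\;\le\;\lambda_N\qquad(m\ge n(N+2)).\tag{1}
$$

No assumption is made on the vertex matrices. The upper bound comes from linear time-invariant (LTI) controllers that use no parameter information and act on each copy separately. The lower bound covers nonlinear, centralized controllers, including those that compute the exact predictive distribution of the parameter. The situation differs from that of constant unknown parameters, where nonlinear dynamic feedback can be indispensable [5].

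The sufficiency part is assembled from known ideas. Memory in dilated LMIs was studied in [6], [7], and common positive real conditions in [8]–[10]. Our controller has the realization used in system level synthesis [11]. For constant rank-one uncertainty and LTI controllers, exact convex synthesis and its dual are due to Rantzer and Megretski [9] and Ghulchak and Rantzer [12]. Worst-case constant parameters were extracted from dual LMIs, under rank conditions, in [13].

The closest converse results are the necessity of scaled small gain conditions for time-varying operator uncertainties [14], [15], and the optimality of LTI control under unstructured uncertainty [16]. As in [14], [15], we obtain exactness by enlarging the uncertainty class. Here, however, the uncertainty remains a static real parameter, and its law is fixed before the controller is chosen. The new step turns a dual solution of arbitrary rank into one martingale that defeats all controllers at once.

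This paper has three aims: (i) to prove (1); (ii) to obtain the corresponding result for the $\ell_2$ gain, a direction proposed in [1]; and (iii) to derive consequences for scalar martingales and constant parameters.

Section II formulates the problem. Section III introduces the LMIs and proves sufficiency, and Section IV proves the converse. Section V treats the $\ell_2$ gain, and Section VI gives three applications.

For real matrices, $\langle x,y\rangle:=\mathrm{tr}(x^Ty)$ and $\|x\|:=\langle x,x\rangle^{1/2}$. The set of real symmetric $m\times m$ matrices is ${\bf S}^{m\times m}$, and matrix inequalities refer to the semidefinite order. We write $\mathrm{He}(F):=F+F^*$. The largest singular value is $\sigma_{\max}(\cdot)$, the Moore–Penrose inverse is $(\cdot)^\dagger$, and $e_i$ is the $i$th standard basis vector.

## II. Linear Systems with Martingale Dynamics and Second-Moment Decay Rates

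### A. Linear Systems with Martingale Dynamics

Fix $A^{(i)}\in{\bf R}^{n\times n}$ and $B^{(i)}\in{\bf R}^{n\times p}$ for $i=1,\dots,Z$. Define the matrix simplex

$$
{\bf E}^Z_m:=\Big\{(\theta_1,\dots,\theta_Z):\ \theta_i\in{\bf S}^{m\times m},\ \theta_i\ge0,\ \textstyle\sum_i\theta_i=I\Big\}.
$$

We consider the system

$$
x_{k+1}=\sum_{i=1}^Z\big(A^{(i)}x_k+B^{(i)}u_k\big)\xi_{ik}+w_k,\tag{2}
$$

where $x_k,w_k\in{\bf R}^{n\times m}$, $u_k\in{\bf R}^{p\times m}$, and $x_0$ is deterministic. The disturbance $w$ is zero except in Section V. The following assumption is in force throughout.

**Assumption 1.** There is a filtration $({\cal F}_k)_{k\ge-1}$ such that, for each $k\ge0$, the tuple $\xi_k=(\xi_{1k},\dots,\xi_{Zk})$ is ${\cal F}_k$-measurable, takes values in ${\bf E}_m^Z$, and satisfies $E[\xi_{k+1}|{\cal F}_k]=\xi_k$.

We call such a process, together with its filtration, a *martingale of size $m$*. Those of size one, which we call scalar, are the polytopic martingales of [1].

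In general, the columns of $x_k$ are the states of $m$ coupled copies of the plant. For $Z=2$, the coupling is one symmetric matrix $\xi_{1k}$ with spectrum in $[0,1]$. The running posterior mean of an unknown matrix of this kind is an example.

### B. Admissible Inputs and Decay Rates

An input is *admissible* if each $u_k$ is ${\cal F}_{k-1}$-measurable. This includes every measurable function of $x_0,\dots,x_k$ and $\xi_0,\dots,\xi_{k-1}$.

**Definition 1 (Optimal Rate).** We set

$$
\rho_m:=\sup_{\xi,\,x_0}\ \inf_u\ \limsup_{k\to\infty}\big(E\|x_k\|^2\big)^{1/(2k)},\qquad \rho_*:=\sup_m\rho_m,\tag{3}
$$

where $\xi$ ranges over martingales of size $m$ and $u$ over admissible inputs.

The input is chosen after $\xi$, so it may depend on the law of $\xi$. Appending an uncoupled copy with a constant parameter shows that $\rho_m$ is nondecreasing in $m$.

We compare these inputs with LTI controllers

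$$
\zeta_{k+1}=A_c\zeta_k+B_cx_k,\qquad u_k=C_c\zeta_k+D_cx_k,\tag{4}
$$

whose coefficients depend on neither $m$ nor $\xi$. The order of (4) is the number of rows of $\zeta_k$.

**Definition 2 (Robust Rate).** The controller (4) *achieves the rate $\lambda$ robustly* if there is $\kappa>0$ such that

$$
E\big[\|x_k\|^2+\|\zeta_k\|^2\,\big|\,{\cal F}_{k_0-1}\big]\le\kappa\lambda^{2(k-k_0)}\big(\|x_{k_0}\|^2+\|\zeta_{k_0}\|^2\big)\tag{5}
$$

for all martingales of all sizes, all $x_0,\zeta_0$, and all $k\ge k_0\ge0$.

For $\lambda<1$, this is the conditional form of exponential second-moment stability used in [1], with constants uniform over the class.

## III. Dilated LMIs with Memory

### A. The LMI and Its Frequency-Domain Form

Fix an integer $N\ge0$. For $X_j\in{\bf R}^{n\times n}$ and $U_j\in{\bf R}^{p\times n}$, put $X(z):=\sum_{j=0}^NX_jz^j$, $U(z):=\sum_{j=0}^NU_jz^j$, and

$$
F^{(i)}(z):=X(z)-z\big(A^{(i)}X(z)+B^{(i)}U(z)\big).\tag{6}
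$$

Write $\hat X:=[X_0,\dots,X_N]$ and $\hat U:=[U_0,\dots,U_N]$. Define the selection matrices

$$
S_+:=[I_{n(N+1)},\,0],\qquad S_-:=[0,\,I_{n(N+1)}],\qquad\Gamma:=[I_n,\,0],
$$

each with $n(N+2)$ columns. The coefficients of (6) form the block row

$$
\hat F^{(i)}:=\hat XS_+-A^{(i)}\hat XS_--B^{(i)}\hat US_-.\tag{7}
$$

For $\lambda>0$, we consider the following LMI in $\hat X$, $\hat U$ and symmetric matrices $R^{(i)}$:

$$
L^{(i)}(\lambda):=\lambda^2S_-^TR^{(i)}S_--S_+^TR^{(i)}S_++\mathrm{He}\big(\Gamma^T\hat F^{(i)}\big)>0\quad(i=1,\dots,Z).\tag{8}
$$

For $N=0$ and $\lambda=1$, this is the synthesis LMI of [2], up to a change of variables. For $N=0$ and $B^{(i)}=0$, it is congruent to the LMI in [1, Remark 2].

**Lemma 1.** For given $\hat X$, $\hat U$ and $\lambda>0$, conditions 1) and 2) are equivalent.

1) There are symmetric $R^{(i)}$ satisfying (8).

2) For every $i$,
$$
\mathrm{He}\,F^{(i)}(z)>0\qquad(|z|=1/\lambda).\tag{9}
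$$

Moreover, (8) implies $R^{(i)}>0$ and $\mathrm{He}\,X_0>0$.

*Proof:* We use the strict Kalman–Yakubovich–Popov lemma [17]. Suppose that ${\cal A}$ has no eigenvalue on the unit circle. Then the Hermitian extension of a real quadratic form is positive on all nonzero $(\phi,s)$ with $e^{{\rm i}\omega}s={\cal A}s+{\cal B}\phi$, $\omega\in{\bf R}$, if and only if adding $s^TPs-({\cal A}s+{\cal B}\phi)^TP({\cal A}s+{\cal B}\phi)$ makes the form positive definite for some symmetric $P$.

Apply this to $\mathrm{He}(\Gamma^T\hat F^{(i)})$ with $[{\cal B},{\cal A}]=S_+/\lambda$ and $P=\lambda^2R^{(i)}$. Here ${\cal A}$ is nilpotent. The vectors in question are $(\phi,z\phi,\dots,z^{N+1}\phi)$ with $|z|=1/\lambda$, and on them the form equals $\phi^*\mathrm{He}\,F^{(i)}(z)\,\phi$. This proves the equivalence.

Restricting (8) to $\phi=0$ gives $R^{(i)}>{\cal A}^TR^{(i)}{\cal A}$, and hence $R^{(i)}>0$. Averaging (9) over the circle gives $\mathrm{He}\,X_0>0$. ∎

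Let $\lambda_N$ be the infimum of the $\lambda>0$ for which (8) is feasible. It is finite, since $X=I$, $U=0$ satisfies (9) for large $\lambda$. Because (8) is strict and $R^{(i)}>0$, *it is feasible exactly for $\lambda>\lambda_N$*. By (9), $\lambda_N$ is nonincreasing in $N$. We denote its limit by $\lambda_\infty$.

### B. Sufficiency

A solution of (8) defines the LTI controller of order $nN$

$$
\phi_k=X_0^{-1}\Big(x_k-\sum_{j=1}^NX_j\phi_{k-j}\Big),\qquad u_k=\sum_{j=0}^NU_j\phi_{k-j},\tag{10}
$$

whose state $\zeta_k$ consists of $\phi_{k-1},\dots,\phi_{k-N}$. The next proof uses the idea from [1] that a Lyapunov function affine in the parameter is unaffected, on average, by a martingale increment.

**Theorem 1.** If (8) holds, then (10) achieves the rate $\lambda$ robustly. In particular, $\rho_m\le\lambda_N$ for all $m$ and $N$.

*Proof:* Stack $\phi_{k+1},\dots,\phi_{k-N}$ vertically into $\psi_k$, and put $s_k:=S_-\psi_k$. Then $s_{k+1}=S_+\psi_k$, $x_k=\hat Xs_k$ and $u_k=\hat Us_k$. Since $\sum_i\xi_{ik}=I$, equation (2) becomes

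$$
\sum_i\hat F^{(i)}\psi_k\xi_{ik}=w_k.\tag{11}
$$

Define $V(\theta,s):=\sum_i\mathrm{tr}(s^TR^{(i)}s\,\theta_i)$. For $\theta\in{\bf E}^Z_m$, it lies between two positive multiples of $\|s\|^2$, with constants independent of $m$. By (11),

$$
\sum_i\mathrm{tr}\big(\psi_k^TL^{(i)}(\lambda)\psi_k\,\xi_{ik}\big)=\lambda^2V(\xi_k,s_k)-V(\xi_k,s_{k+1})+2\langle\phi_{k+1},w_k\rangle.\tag{12}
$$

The left side is nonnegative, $w_k=0$, and $s_{k+1}$ is ${\cal F}_k$-measurable. Therefore

$$
E[V(\xi_{k+1},s_{k+1})|{\cal F}_k]=V(\xi_k,s_{k+1})\le\lambda^2V(\xi_k,s_k).
$$

Iteration gives (5), because $s_k$ and $(x_k,\zeta_k)$ are related by left multiplication with a fixed invertible matrix. ∎

## IV. Converse Results

The converse has three steps. We factor a dual solution of the LMI, realize it by a martingale on $N+1$ time instants, and then repeat that martingale indefinitely.

### A. Dual Solutions

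To cover Section V at the same time, we work with the inequality

$$
L^{(i)}(1)-(\hat XS_-)^TQ(\hat XS_-)-(\hat US_-)^T(\hat US_-)-\beta\,\Gamma^T\Gamma>0\quad(i=1,\dots,Z),\tag{13}
$$

where $Q>0$ and $\beta\in{\bf R}$. It becomes an LMI after a Schur complement.

Given $\theta\in{\bf E}_m^Z$ and $f_0,\dots,f_{N+1}\in{\bf R}^{n\times m}$, let $P_k\in{\bf S}^{m\times m}$ be the orthogonal projector onto the span of the rows of $f_0,\dots,f_k$. For $0\le k\le N$, define

$$
a_k:=f_k-\sum_iA^{(i)T}f_{k+1}\theta_iP_k,\qquad b_k:=-\sum_iB^{(i)T}f_{k+1}\theta_iP_k.\tag{14}
$$

**Lemma 2.** Suppose that (13) is infeasible, and let $m=n(N+2)$. Then there are $\theta\in{\bf E}^Z_m$ and $f_0,\dots,f_{N+1}$ such that $f_kf_k^T=f_0f_0^T$ and $\|f_k\|=1$ for all $k$, and

$$
\|Q^{-1/2}a_k\|^2+\|b_k\|^2\le\beta\qquad(0\le k\le N).\tag{15}
$$

*Proof:* The left side $Y^{(i)}$ of (13) is matrix-concave in the variables. Hence the tuples of symmetric matrices bounded above by some value of $(Y^{(i)})_i$ form a convex set. This set misses the open cone of positive definite tuples. Separation gives $H^{(i)}\ge0$, not all zero, such that

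$$
\sum_i\mathrm{tr}(H^{(i)}Y^{(i)})\le0
$$

for all values of the variables.

Each $R^{(i)}$ is free and enters linearly, so $S_+H^{(i)}S_+^T=S_-H^{(i)}S_-^T$. In particular, the $n\times n$ diagonal blocks of $H:=\sum_iH^{(i)}$ are equal and nonzero. Rescale so that they have trace one.

Put $\Psi:=H^{1/2}$, and name its block rows $f_{N+1},\dots,f_0$ from top to bottom. Then $f_kf_k^T=f_0f_0^T$ and $\|f_k\|=1$. Set

$$
\theta_i:=\Psi^\dagger H^{(i)}\Psi^\dagger+(I-\Psi^\dagger\Psi)/Z.
$$

We have $\theta\in{\bf E}_m^Z$. Since $0\le H^{(i)}\le H$, we also have $\Psi\theta_i\Psi^T=H^{(i)}$. Consequently,

$$
f_{k+1}\theta_if_{l+1}^T=f_k\theta_if_l^T\qquad(0\le k,l\le N).\tag{16}
$$

Using (16), the separation inequality is the case $k=N$ of

$$
2\langle f_k,x\rangle-2\Big\langle f_{k+1},\sum_i(A^{(i)}x+B^{(i)}u)\theta_i\Big\rangle-\|Q^{1/2}x\|^2-\|u\|^2\le\beta,\tag{17}
$$

where $x=\sum_{j=0}^kX_jf_{k-j}$ and $u=\sum_{j=0}^kU_jf_{k-j}$. For $k<N$, take $X_j=0$ and $U_j=0$ for $j>k$, and shift all indices down by (16). This proves (17) for $0\le k\le N$.

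The matrices $x,u$ so obtained are exactly those with $x=xP_k$ and $u=uP_k$. For them, the first two terms of (17) sum to $2\langle a_k,x\rangle+2\langle b_k,u\rangle$. The choice $x=Q^{-1}a_k$, $u=b_k$ gives (15). ∎

### B. Realization by a Martingale

We next turn the projectors in (14) into conditional expectations. Representing a block truncation as an average over sign changes is a standard device [18]. Here the signs are revealed one at a time. This resembles the gradual disclosure of new directions in oracle lower bounds for optimization [19].

Let $\theta$ and $f_0,\dots,f_{N+1}$ be any data as in (14). Take independent uniform signs $\sigma_0,\dots,\sigma_{N+1}$, and let ${\cal G}_k$ be generated by $\sigma_0,\dots,\sigma_k$, with ${\cal G}_{-1}$ trivial. Put

$$
D_k:=P_k+\sigma_k(I-P_k),\qquad T_k:=D_0\cdots D_k,\qquad T_{-1}:=I,\qquad T:=T_{N+1},
$$

and define

$$
\bar\xi_{ik}:=E[T\theta_iT\,|\,{\cal G}_k]\quad(0\le k\le N),\qquad\eta_k:=f_kT_{k-1}\quad(0\le k\le N+1).\tag{18}
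$$

**Lemma 3.** The process $\bar\xi$ is a martingale in ${\bf E}^Z_m$, and $\theta_i\ge qI$ implies $\bar\xi_{ik}\ge qI$. For $0\le k\le N$,

$$
\eta_{k+1}\bar\xi_{ik}=f_{k+1}\theta_iP_{k+1}T_k,\tag{19}
$$

and all ${\cal G}_{k-1}$-measurable $x,u$ satisfy

$$
E\Big[\Big\langle\eta_{k+1},\sum_i(A^{(i)}x+B^{(i)}u)\bar\xi_{ik}\Big\rangle\,\Big|\,{\cal G}_{k-1}\Big]=\langle\eta_k-a_kT_{k-1},x\rangle-\langle b_kT_{k-1},u\rangle.\tag{20}
$$

*Proof:* The projectors are nested, so the $D_k$ are commuting symmetric orthogonal matrices. Thus $T$ is symmetric and orthogonal, which proves the first assertions.

Since $E[D_l]=P_l$, independence gives $E[T|{\cal G}_k]=P_{k+1}T_k$ for $-1\le k\le N$. Also, $f_{k+1}D_l=f_{k+1}$ for $l\ge k+1$. Hence the ${\cal G}_k$-measurable matrix $\eta_{k+1}$ equals $f_{k+1}T$, and

$$
\eta_{k+1}\bar\xi_{ik}=E[f_{k+1}T\,T\theta_iT\,|\,{\cal G}_k]=f_{k+1}\theta_iE[T|{\cal G}_k].
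$$

This is (19). Its conditional expectation given ${\cal G}_{k-1}$ is $f_{k+1}\theta_iP_kT_{k-1}$, and (20) follows from (14). ∎

### C. Exactness for the Decay Rate

A martingale at a vertex cannot move again. To repeat the preceding construction, we keep it away from the boundary by contracting the polytope. For $0<t<1$, put

$$
[A_t^{(i)},B_t^{(i)}]:=(1-t^2)[A^{(i)},B^{(i)}]+\frac{t^2}{Z}\sum_l[A^{(l)},B^{(l)}].\tag{21}
$$

The loss caused by this contraction is bounded independently of the plant.

**Lemma 4.** If (8) is feasible at $\lambda$ for the vertices (21), then it is feasible at $\lambda(1+t)/(1-t)$ for the original vertices, with the same $N$.

*Proof:* Keep the same $X,U$. Let $F_t^{(i)}$ be the polynomials (6) for the vertices (21), and let $\bar F$ be their average. Then

$$
(1-t^2)F^{(i)}=F_t^{(i)}-t^2\bar F.
$$

The functions $\mathrm{He}\,F_t^{(i)}$ and $\mathrm{He}\,\bar F$ are harmonic, positive definite on $|z|=1/\lambda$, and equal to $\mathrm{He}\,X_0$ at the origin.

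At the relative radius $r=(1-t)/(1+t)$, the Poisson kernel lies strictly between $t$ and $1/t$, except at two angles. The Poisson formula therefore gives

$$
\mathrm{He}\,F_t^{(i)}(z)>t\,\mathrm{He}\,X_0,\qquad\mathrm{He}\,\bar F(z)<t^{-1}\mathrm{He}\,X_0\qquad(|z|=r/\lambda).
$$

Hence $\mathrm{He}\,F^{(i)}>0$ on this circle, and Lemma 1 applies. ∎

We now prove the main theorem. Let

$$
c_N:=\frac{2N+1}{2N+3}\Big(2(N+1)\sqrt Z\Big)^{-1/(N+1)}.\tag{22}
$$

**Theorem 2.** For every $N\ge0$, there are a martingale of size $n(N+2)$, with each ${\cal F}_k$ finite, and an initial state with $\|x_0\|=1$, such that every admissible input gives

$$
E\|x_k\|^2\ge(c_N\lambda_N)^{2k}\qquad(k\ge1).\tag{23}
$$

Consequently, $c_N\lambda_N\le\rho_m\le\lambda_N$ for all $m\ge n(N+2)$, and $\rho_*=\lambda_\infty$.

*Proof:* We may assume $\lambda_N>0$. Put

$$
t:=\frac1{2(N+1)},\qquad q:=\frac{t^2}{Z},\qquad\mu:=\frac{1-t}{1+t}\lambda_N.
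$$

*Step 1: one block.* Since (8) is infeasible at $\lambda_N$, Lemma 4 shows that it is infeasible at $\mu$ for the vertices (21). Rescaling $z$ in (9) shows that it is infeasible at $\lambda=1$ for the vertices $[A_t^{(i)},B_t^{(i)}]/\mu$. For these vertices, the stronger inequality (13) with $Q=I$ and $\beta=0$ is also infeasible.

Lemma 2 supplies $\theta'$ and $f_0,\dots,f_{N+1}$ for which the corresponding residuals (14) vanish. Put $\theta_i:=(1-t^2)\theta_i'+qI$. Then $\theta\in{\bf E}^Z_m$ and $\theta_i\ge qI$. By (21), the vanishing of the residuals reads

$$
\sum_iA^{(i)T}f_{k+1}\theta_iP_k=\mu f_k,\qquad\sum_iB^{(i)T}f_{k+1}\theta_iP_k=0.
$$

Apply Lemma 3 to this $\theta$ and the original vertices. For $0\le j\le N$ and ${\cal G}_{j-1}$-measurable $x,u$, we obtain

$$
E\Big[\Big\langle\eta_{j+1},\sum_i(A^{(i)}x+B^{(i)}u)\bar\xi_{ij}\Big\rangle\,\Big|\,{\cal G}_{j-1}\Big]=\mu\langle\eta_j,x\rangle.\tag{24}
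$$

For any fixed orthogonal $G$, this identity also holds for the processes $\eta G$ and $G^T\bar\xi G$, where conjugation acts on each component of the tuple.

*Step 2: concatenation.* Because $f_{N+1}f_{N+1}^T=f_0f_0^T$, there is an orthogonal $O$ with $f_{N+1}=f_0O$. Take independent copies of the block, indexed by $\nu=0,1,\dots$, and set

$$
G_0:=I,\qquad G_{\nu+1}:=O\,T_N^{[\nu]}G_\nu.
$$

Then $\eta_{N+1}^{[\nu]}G_\nu=f_0G_{\nu+1}=\eta_0^{[\nu+1]}G_{\nu+1}$, so consecutive blocks match.

Take further independent variables $\chi_1,\chi_2,\dots\in\{0,1\}$ with $\Pr(\chi_\nu=1)=q$. Write each time as $k=\nu(N+1)+j$ with $0\le j\le N$. At time $k$, reveal $\sigma_j^{[\nu]}$, and also reveal $\chi_\nu$ if $j=0$ and $\nu\ge1$. Let ${\cal F}_k$ be generated by the variables revealed up to time $k$. The matrix $G_\nu$ is then known before block $\nu$ begins.

As long as $\chi_1\cdots\chi_\nu=1$, put $\xi_k:=G_\nu^T\bar\xi_j^{[\nu]}G_\nu$. At the first $\nu$ with $\chi_\nu=0$, let the process jump at time $k=\nu(N+1)$ to

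$$
\frac{\xi_{k-1}-q\,G_\nu^TE[\bar\xi_0]\,G_\nu}{1-q}
$$

and remain there. This point belongs to ${\bf E}_m^Z$, since $\xi_{i,k-1}\ge qI$ and $E[\bar\xi_{i0}]\le I$. At each such block boundary, the conditional mean over the two alternatives is $\xi_{k-1}$. Within the blocks, Lemma 3 applies. Hence $\xi$ satisfies Assumption 1.

*Step 3: the lower bound.* Define $y_0:=f_0$ and

$$
y_{k+1}:=q^{-\nu}\chi_1\cdots\chi_\nu\,\eta_{j+1}^{[\nu]}G_\nu\qquad(k=\nu(N+1)+j).
$$

Then $E\|y_{k+1}\|^2=q^{-\nu}$, and so $E\|y_k\|^2\le q^{-k/(N+1)}$.

Take $x_0=f_0$ and any admissible input. Every variable below is bounded, because each ${\cal F}_k$ is finite. Identity (24) gives

$$
E[\langle y_{k+1},x_{k+1}\rangle\,|\,{\cal F}_{k-1}]=\mu\langle y_k,x_k\rangle.
$$

At a block boundary, this also uses the matching of the blocks and $E[\chi_\nu/q]=1$. Thus $E\langle y_k,x_k\rangle=\mu^k$. The Cauchy–Schwarz inequality yields

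$$
E\|x_k\|^2\ge\mu^{2k}q^{k/(N+1)}=(c_N\lambda_N)^{2k}.
$$

The remaining assertions follow from Theorem 1, the monotonicity of $\rho_m$, and $c_N\to1$. ∎

Since (8) is feasible at $\lambda=1$ exactly when $\lambda_N<1$, Theorems 1 and 2 give a stabilizability criterion.

**Corollary 1.** For system (2), conditions 1)–3) are equivalent.

1) $\rho_*<1$. That is, some rate below one can be met for each martingale of each size and each initial state, by an admissible input designed for them.

2) For some $N$, the LMI (8) is feasible with $\lambda=1$.

3) A single LTI controller achieves a rate below one robustly.

**Remark 1.** By (22), relative accuracy $\delta\in(0,1/2]$ in $\rho_*$ is obtained with $N=O(\delta^{-1}\log(Z/\delta))$, whatever the vertex matrices are. The size of the LMI is then polynomial in $n$, $p$, $Z$ and $1/\delta$.

**Remark 2.** The bound (23) also covers controllers with independent internal randomness, since it holds for each value of that randomness. No restriction on control effort is used.

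## V. The $\ell_2$ Gain

### A. Inputs Based on Past Parameters

Let $x_0=0$, and let $w_k$ be ${\cal F}_k$-measurable with $0<\sum_kE\|w_k\|^2<\infty$. For fixed $Q>0$, define

$$
J:=\sum_{k\ge0}E\big[\|Q^{1/2}x_k\|^2+\|u_k\|^2\big],\qquad\gamma_m^2:=\sup_{\xi,\,w}\ \inf_u\ \frac{J}{\sum_kE\|w_k\|^2}.
$$

Here $\xi$ has size $m$, and the admissible input may depend on the joint law of $\xi$ and $w$. As before, $\gamma_m$ is nondecreasing in $m$. We use the convention $1/\infty=0$.

Let $\beta_N$ be the supremum of the $\beta$ for which (13) is feasible. Every $\beta<0$ is feasible: take $\hat X=0$, $\hat U=0$ and $R^{(i)}=\mathrm{diag}(r_0I,\dots,r_NI)$ with $-\beta>r_0>\dots>r_N>0$. Taking the trace of (13) cancels $R^{(i)}$ and bounds $\beta$ from above. Thus $0\le\beta_N<\infty$. By strictness, (13) is infeasible at $\beta_N$.

**Theorem 3.** For every $N\ge0$ and $m\ge n(N+2)$,

$$
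\beta_N\le\gamma_m^{-2}\le\beta_N+\frac{\sigma_{\max}(Q^{-1})}{N+1}.\tag{25}
$$

If (13) holds with $\beta>0$, the LTI controller (10), started at zero, gives $J\le\beta^{-1}\sum_kE\|w_k\|^2$ for all martingales of all sizes and all $w$.

*Proof:* Suppose that (13) holds with $\beta>0$. Then (8) holds at $\lambda=1$, so (10) is well defined and $V\ge0$. By (12) and (13),

$$
\begin{aligned}
V(\xi_k,s_{k+1})-V(\xi_k,s_k)+\|Q^{1/2}x_k\|^2+\|u_k\|^2
&\le2\langle\phi_{k+1},w_k\rangle-\beta\|\phi_{k+1}\|^2\\
&\le\beta^{-1}\|w_k\|^2.
\end{aligned}
$$

Take expectations, use $E[V(\xi_k,s_{k+1})]=E[V(\xi_{k+1},s_{k+1})]$, and sum over $k$. This proves the last assertion and the first inequality in (25).

For the second inequality, apply Lemma 2 at $\beta=\beta_N$. Use the martingale $\bar\xi$ of Lemma 3, holding it and its filtration constant after time $N$. Put $w_k:=\eta_{k+1}$ for $0\le k\le N$ and $w_k:=0$ afterward. Then $\sum_kE\|w_k\|^2=N+1$.

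For any admissible input, summing (20) over $k$ gives

$$
N+1=E\langle\eta_{N+1},x_{N+1}\rangle+\sum_{k=0}^NE\big[\langle a_kT_{k-1},x_k\rangle+\langle b_kT_{k-1},u_k\rangle\big].
$$

By (15) and the Cauchy–Schwarz inequality,

$$
(N+1)^2\le\big(\sigma_{\max}(Q^{-1})+(N+1)\beta_N\big)J.
$$

This proves the second inequality for $m=n(N+2)$, and hence for all larger $m$. ∎

Letting $N\to\infty$ shows that LTI controllers approach $\sup_m\gamma_m$ whenever it is finite.

### B. Inputs Based on the Current Parameter

Now allow $u_k$ to be ${\cal F}_k$-measurable, so that it may use $\xi_k$ and $w_k$. Denote the resulting gain by $\tilde\gamma_m$. In (7) and (13), replace $\hat US_-$ by a free matrix $\tilde U=[U_{-1},U_0,\dots,U_N]$, and denote the resulting supremum by $\tilde\beta_N$. It is finite and nonnegative for the same reasons as $\beta_N$.

**Theorem 4.** For $m\ge n(N+2)$, the bounds (25) hold with $\tilde\gamma_m$ and $\tilde\beta_N$. For each feasible $\beta>0$, a linear full-information controller scheduled by $\xi_k$ achieves gain at most $\beta^{-1/2}$ for all martingales of all sizes.

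*Proof:* Suppose that the modified inequality holds with $\beta>0$. As in Lemma 1, $R^{(i)}>0$. The leading $n\times n$ block of the inequality gives $\mathrm{He}\,F_0^{(i)}>\beta I$, where $F_0^{(i)}:=X_0-B^{(i)}U_{-1}$. Hence

$$
\Big\langle\phi,\sum_iF_0^{(i)}\phi\,\xi_{ik}\Big\rangle\ge\frac\beta2\|\phi\|^2,
$$

and the map $\phi\mapsto\sum_iF_0^{(i)}\phi\,\xi_{ik}$ has a uniformly bounded inverse.

Starting from $s_0=0$, the controller solves (11) for $\phi_{k+1}$ and applies $u_k=\tilde U\psi_k$. Induction gives $x_k=\hat Xs_k$. The dissipation argument of Theorem 3 then applies unchanged.

Conversely, the extra variable $U_{-1}$ lets $u$ in (17) range over all matrices with $u=uP_{k+1}$. Thus (15) holds with $P_{k+1}$ in the definition of $b_k$. By (19),

$$
\Big\langle\eta_{k+1},\sum_iB^{(i)}u_k\bar\xi_{ik}\Big\rangle=-\langle b_kT_k,u_k\rangle
$$

for every $u_k$. The state $x_k$ is still ${\cal G}_{k-1}$-measurable, so its term in (20) is unchanged. The second part of the proof of Theorem 3 now applies with $b_kT_k$ in place of $b_kT_{k-1}$. ∎

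## VI. Selected Applications

### A. Stability Analysis

Taking $B^{(i)}=0$ in Corollary 1 and using Lemma 1 gives the following result.

**Corollary 2.** The input-free system is exponentially stable in the second moment, uniformly over martingales of all sizes, if and only if there is a real matrix polynomial $X$ such that

$$
\mathrm{He}\big((I-zA^{(i)})X(z)\big)>0\qquad(|z|=1;\ i=1,\dots,Z).
$$

This gives an exact stochastic meaning to common positive real conditions of the type used in [8], [10].

Sizes larger than one cannot be omitted. Consider the four vertices and weights

$$
A^{(1,2)}=\begin{bmatrix}1&0\\\pm1&0\end{bmatrix},\qquad A^{(3,4)}=\begin{bmatrix}0&\pm1\\0&1\end{bmatrix},
$$

$$
\theta_{1,2}=\frac1{10}\begin{bmatrix}4&\pm2\\\pm2&1\end{bmatrix},\qquad\theta_{3,4}=\frac1{10}\begin{bmatrix}1&\pm2\\\pm2&4\end{bmatrix}.
$$

Every vertex is nonexpansive in the maximum norm, so $\rho_1\le1$. However, $\theta\in{\bf E}_2^4$ and $\sum_iA^{(i)}\theta_i=\frac65I$. The constant process $\xi_k=\theta$ with $x_0=I$ therefore gives $\rho_2\ge6/5$. After the vertices are multiplied by $0.9$, the system is uniformly exponentially stable for scalar martingales, yet (8) is infeasible at $\lambda=1$ for every $N$.

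### B. Scalar Martingale Case

Although exactness can fail for $m=1$, the case $N=0$ of (1) remains valid. This limits the benefit of learning in the original setting of [1].

**Theorem 5.** For every plant, $\lambda_0/(6\sqrt Z)\le\rho_1\le\lambda_\infty\le\lambda_0$.

*Proof:* Only the first inequality needs proof, and we may assume $\lambda_0>0$. Put $t=1/2$, $M_i:=[A_t^{(i)},B_t^{(i)}]$ and $\mu:=\lambda_0/(3\sqrt Z)$.

Suppose that some $W>0$, partitioned into blocks of sizes $n$ and $p$, satisfies

$$
Z^{-1}\sum_iM_iWM_i^T<\mu^2W_{11}.
$$

Take $X_0=W_{11}$, $U_0=W_{21}$ and $K_i:=A_t^{(i)}X_0+B_t^{(i)}U_0$. A Schur complement gives

$$
K_iX_0^{-1}K_i^T\le M_iWM_i^T<(\lambda_0/3)^2X_0.
$$

Thus (9) holds for the contracted vertices with $N=0$ and $\lambda=\lambda_0/3$. Lemma 4 then makes (8) feasible at $\lambda_0$, a contradiction.

Hence no such $W$ exists. Separation from the positive definite cone gives a nonzero $\Pi\ge0$ with

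$$
Z^{-1}\sum_iM_i^T\Pi M_i\ge\mathrm{diag}(\mu^2\Pi,0).
$$

Draw $\xi_0$ uniformly from the points $\frac34e_i+\frac1{4Z}\sum_le_l$, which correspond to the matrices $M_i$. From the $i$th point, redraw uniformly with probability $1/4$. Otherwise jump to $e_i$ and stop there. This process is a scalar martingale.

Let $\iota_k$ indicate that the process has not stopped by time $k$, with $\iota_{-1}=1$. Every admissible input satisfies

$$
E[\iota_k\,x_{k+1}^T\Pi x_{k+1}\,|\,{\cal F}_{k-1}]\ge\frac{\mu^2}{4}\,\iota_{k-1}\,x_k^T\Pi x_k.
$$

Choosing $x_0$ with $x_0^T\Pi x_0>0$ gives $\rho_1\ge\mu/2$. ∎

For the simplest uncertain plant, scalar martingales already attain the limit.

**Corollary 3.** Let $n=p=1$, $Z=2$, $A^{(1,2)}=\pm M$ with $M>0$, and $B^{(1,2)}=1$. Then $\rho_m=\lambda_\infty=M/2$ for every $m\ge1$.

*Proof:* By exponential rescaling, take $M=1$. The functions $X=1/(1-z^2/4)$ and $U=-zX/4$ give

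$$
F^{(1,2)}(z)=\frac{1\mp z/2}{1\pm z/2},
$$

which have positive real part for $|z|<2$. Truncating the Taylor series of $X$ and $U$ proves $\lambda_\infty\le1/2$.

For $m=1$, the plant is $x_{k+1}=\alpha_kx_k+u_k$ with a martingale $\alpha_k\in[-1,1]$. Start from $\alpha_{-1}=0$. Given $\alpha_{k-1}=\alpha\in(-1,1)$, the roots of $2\tau^2-\alpha\tau-1$ lie in $(-1,1)$ on opposite sides of $\alpha$. Let $\alpha_k$ take these two values with conditional mean $\alpha$.

By the quadratic equation, the conditional means of $\alpha_k^2$, $\alpha_k^3$ and $\alpha_k^4$ are $(1+\alpha^2)/2$, $(3\alpha+\alpha^3)/4$ and $(2+5\alpha^2+\alpha^4)/8$. Therefore

$$
E[(1-\alpha_k^2)x_{k+1}^2\,|\,{\cal F}_{k-1}]=(1-\alpha^2)\Big(\frac{x_k^2}4+\frac12\Big(u_k+\frac{\alpha x_k}2\Big)^2\Big).
$$

Hence $E[x_k^2]\ge4^{-k}x_0^2$ for every admissible input, and $\rho_1\ge1/2$. ∎

For this plant, a worst-case rate below one is possible exactly when $M<2$, with or without learning. Since $\lambda_0=M$, memory in the LMI is needed. The restriction to past parameter values in Theorem 2 is also needed, because knowledge of the current value permits deadbeat control.

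### C. Constant Parameter Case

Theorem 2 also has a purely deterministic consequence. Suppose that

$$
[A^{(i)},B^{(i)}]=[A^{(1)},B^{(1)}]+g\,h_i^T\tag{26}
$$

for a common unit vector $g$. This covers strictly proper single-output difference equations with polytopic coefficients, if past outputs and inputs are taken as the state.

Let $\rho_{\rm LTI}$ be the infimum, over controllers (4) of all orders, of the largest closed-loop spectral radius for constant $\theta\in{\bf E}_1^Z$. Convexity of this type of synthesis problem is known [9], and the multiplier argument below is that of [8], [9]. What Theorem 2 adds is an order bound independent of the coefficients.

**Corollary 4.** Under (26), $\rho_{\rm LTI}=\lambda_\infty$. Hence, for every $N$ and every $\lambda>\rho_{\rm LTI}/c_N$, the LMI (8) gives a controller of order $nN$ whose closed-loop spectral radius is at most $\lambda$ on the whole polytope.

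*Proof:* Theorem 1 gives $\rho_{\rm LTI}\le\lambda_\infty$. Conversely, take a controller whose closed-loop matrices ${\cal A}(\theta)$ all have spectral radius below $\lambda$. Define

$$
\begin{bmatrix}X'\\U'\end{bmatrix}:=\begin{bmatrix}I&0\\D_c&C_c\end{bmatrix}(I-z{\cal A}(e_1))^{-1}\begin{bmatrix}I\\0\end{bmatrix},\qquad v_i:=z\,h_i^T\begin{bmatrix}X'\\U'\end{bmatrix},\qquad d_i:=1-v_ig.
$$

These functions are analytic near the disk $|z|\le1/\lambda$, and substituting $X',U'$ in (6) gives $I-gv_i$. The rank-one determinant formula shows that

$$
\sum_i\theta_id_i(z)=\frac{\det(I-z{\cal A}(\theta))}{\det(I-z{\cal A}(e_1))}\ne0\qquad(|z|\le1/\lambda).
$$

Choose continuous arguments with $\arg d_i(0)=0$. Any two differ by less than $\pi$ throughout the disk. Otherwise they would differ by exactly $\pi$ somewhere, and a convex combination would vanish there.

On the boundary circle, the midpoint of the largest and smallest arguments is continuous and odd under conjugation. It can therefore be approximated uniformly by $\mathrm{Im}\,\omega(z)$ with $\omega$ a real polynomial. A close enough approximation gives $\mathrm{Re}(d_ie^{-\omega})>0$ on the circle for all $i$.

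Multiply $X'$ and $U'$ on the right by $e^{-\omega}gg^T+\delta(I-gg^T)$. In an orthonormal basis $[g,g_\perp]$, expression (6) becomes

$$
\begin{bmatrix}d_ie^{-\omega}&-\delta v_ig_\perp\\0&\delta I\end{bmatrix}.
$$

Its Hermitian part is positive definite on the circle for small $\delta>0$. Taylor truncation gives (9) for some $N$, so $\lambda_\infty\le\rho_{\rm LTI}$.

The last assertion follows from $c_N\lambda_N\le\lambda_\infty$ and Theorem 1. ∎

## VII. Conclusion

We showed that dilated LMIs with growing memory determine the optimal worst-case second-moment rate of polytopic systems under matrix-valued martingales of arbitrary size. LTI state feedback approaches the rate available to controllers that know the law and the past of the parameter. The relative error is bounded in terms of the memory and the number of vertices alone. The same construction gave asymptotically exact conditions for the $\ell_2$ gain, with and without the current parameter. For scalar martingales, we proved a bound within the factor $6\sqrt Z$ and exactness for a first-order plant. An exact, tractable synthesis condition for general plants under scalar martingales is not obtained here.
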